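# Recovering a Large Random Network from the Community Sums of a Poisson Autoregression Takes Time $N^{\Theta(\log N)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Poisson autoregression on an unobserved dense Stochastic Block Model with $N$ nodes, when only the total count of each community is recorded. Although the mean-field limit of these sums does not depend on the realisation of the graph, we prove that one trajectory of the sums reveals the entire graph, and we determine how long it must be. For kernels with finite memory, a horizon $N^{C\log N}$ suffices to recover every edge, up to relabelling the nodes within communities, with all model parameters unknown. For any summable kernels, a horizon $N^{c\log N}$ leaves every estimator asymptotically no better than a blind guess, even with known parameters. On polynomial horizons the sums carry only $O(\log N)$ bits about the graph, whereas the individual counts determine it completely. With a single community, the result says that an Erdős–Rényi network can be reconstructed from one scalar time series, and that quasi-polynomial time is necessary and sufficient.

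## 1 Introduction

Counts generated by a network are often available only in aggregated form. An electrode pools the spikes of many neurons, and an epidemic is reported by region rather than by individual. Aggregation can also be deliberate, since it makes inference on a large network tractable. In both situations one would like to know how much of the network survives in the aggregated data.

For Hawkes processes, mean-field limits on large networks go back to Delattre, Fournier and Hoffmann (2016). Delattre and Fournier (2016) estimate the edge density of a hidden Erdős–Rényi graph. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study how long a network must be watched before its edges can be found. Jin and Huang (2025) allow for latent nodes, which they identify from second-order statistics under structural conditions. In discrete time, Armillotta and Fokianos (2024) develop inference for Poisson autoregressions on a known graph, and Chevallier and Ost (2024) recover the communities of a system of interacting binary chains. All of these statistical results use the activity of individual nodes.

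Khabou, Marks, Corneck and Cohen (2026) prove a quenched mean-field approximation for Poisson autoregressions on a Stochastic Block Model (SBM). They derive from it a likelihood that involves the counts only through their community sums, and they ask for a theoretical account of the information and identifiability lost by passing to these sums. Their approximation suggests that the graph itself is lost, since the limit depends only on the block probabilities.

This paper determines that loss for the linear model, and its contribution has three parts. First, we show that the community sums up to time $T$ carry at most
$$C^{\,1+\log T/\log N}\log N$$
bits about the graph. Hence nothing substantial can be learnt about its edges before time $N^{c\log N}$. Second, and this is the main result, we show that for kernels with finite memory the sums determine the whole graph by time $N^{C\log N}$. Third, we check that polynomial time suffices when the individual counts are available. Aggregation therefore leaves a typical graph identifiable, and raises the observation time from $N^{O(1)}$ to $N^{\Theta(\log N)}$. We know of no earlier upper or lower bound for this reconstruction problem.

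The closest structural results concern trees. The law of the genealogy of a multitype Poisson branching process is equivalent to the tree densities of its kernel (Bollobás and Riordan, 2011). Tree counts distinguish the same graphs as colour refinement (Dvořák, 2010; Dell, Grohe and Rattan, 2018), and colour refinement identifies almost every graph (Babai, Erdős and Selkow, 1980). These results require exact knowledge of genealogical quantities. Our observer has a finite sample, sees no genealogy, and sees only the superposition of order $N$ new families per time step.

The proofs adapt several known ideas. The lower bound is a moment-matching argument in the tradition of Lepski, Nemirovski and Spokoiny (1999). Its norm is built on the two-to-infinity estimates of Khabou et al. (2026). The upper bound uses controllability and observability as in realisation theory (Ho and Kalman, 1966); an exact analogue for recurrent neural networks is due to Albertini and Sontag (1993). It also uses the passage from commutator bounds to dimension expansion (Lubotzky and Zelmanov, 2008), and complex-analytic extrapolation of generating functions as in trace reconstruction (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017).

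Section 2 defines the model and explains the time scale heuristically. Section 3 states the lower bound, the upper bound and the comparison with individual counts. Section 4 discusses what remains open. Appendix A treats Hawkes processes, Appendix B collects technical lemmata, and Appendix C contains the proofs.

## 2 Definitions and preliminary results

### 2.1 General definitions and notations

Each node $i\in\{1,\dots,N\}$ belongs to a class $\chi(i)\in\{1,\dots,q\}$, and class $h$ has $N_h=\alpha_hN$ nodes. Its indicator vector is $\mathbf 1_h$, and $I_h=\operatorname{diag}(\mathbf 1_h)$. We identify $\mathbb C^q$ with the vectors of $\mathbb C^N$ that are constant on classes. The vector of class averages of $f\in\mathbb C^N$ is $\langle f\rangle\in\mathbb C^q$.

Products, exponentials, moduli and the order $\preceq$ act entrywise on vectors. We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The sum of a sequence $\phi$ is $\mathcal S(\phi)$.

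We also use the norm
$$\|f\|_*=\inf\big\{\|a\|+\|v\|+N^{-1/4}\|v\|_2:\ f=a+v,\ a\in\mathbb C^q\big\}$$
and the operator norm it induces. We have $\|f\|\le\|f\|_*$, with equality on $\mathbb C^q$. Writing $(a+v)(a'+v')=aa'+(av'+a'v+vv')$ gives
$$\|fg\|_*\le\|f\|_*\|g\|_*. \tag{1}$$

Positive constants $c,C$ may change from line to line. They depend only on $q$ and on the quantities $\kappa$ and $L$ introduced below. All statements are for $N$ above a threshold with the same dependence.

### 2.2 The stochastic block model graph

The adjacency matrix $\Xi=(\xi^{i\to j})_{i,j\le N}$ has independent Bernoulli entries with means $p^{\chi(i)\to\chi(j)}$. Rows are indexed by the source of an edge.

Let $d(\Xi,\Xi')$ be the fraction of entries in which two graphs differ, minimised over the relabellings of $\Xi'$ that preserve classes. We write $\Xi\cong\Xi'$ when $d(\Xi,\Xi')=0$.

Set $Z=\Xi-\mathbb E\Xi$ and, for a sufficiently large absolute constant $C_0$,
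$$E^N=\Big\{\|Z\|_2\le C_0\sqrt N,\quad \max_h\|Z\mathbf 1_h\|\le N^{2/3}\Big\}.$$

**Lemma 2.1.** *We have $\mathbb P(E^N)\ge1-\exp(-cN^{1/3})$. On $E^N$, for every $q\times q$ matrix $\varphi$, the matrix $Z^\varphi=(Z_{ij}\varphi_{\chi(i)\chi(j)}/N)_{i,j}$ satisfies*
$$\|Z^\varphi\|_2\le CN^{-1/2}\max|\varphi_{\ell h}|,\qquad \|Z^\varphi\|_*\le CN^{-1/4}\max|\varphi_{\ell h}|.$$

*Proof.* The first condition in $E^N$ fails with probability at most $2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). Hoeffding's inequality and a union bound handle the second.

Since $Z^\varphi=N^{-1}\sum_{\ell,h}\varphi_{\ell h}I_\ell ZI_h$, it suffices to bound $\|Z/N\|_*$. For $f=a+v$ with $a\in\mathbb C^q$,
$$\|Zf/N\|\le qN^{-1/3}\|a\|+N^{-1/2}\|v\|_2,\qquad N^{-1/4}\|Zf/N\|_2\le C_0N^{-1/4}\|f\|.$$
Adding these inequalities proves the claim. ∎

### 2.3 Poisson autoregression and its community sums

Given baselines $\mu^h$ and non-negative kernels $(\phi_k^{\ell\to h})_{k\ge1}$, let
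$$(A_k)_{ij}=\frac1N\,\xi^{i\to j}\phi_k^{\chi(i)\to\chi(j)}.$$
Conditionally on the graph and the past, the counts $Y^j_t$, $t\ge0$, are independent Poisson variables with means
$$\lambda_t^j=\mu^{\chi(j)}+\sum_{k=1}^{t}\sum_{i=1}^N(A_k)_{ij}Y^i_{t-k}.$$
This is the linear model of Khabou et al. (2026). We observe only the community sums
$$X_t^h=\sum_{i:\chi(i)=h}Y_t^i,\qquad h\le q,\quad 0\le t\le T.$$
Their law is unchanged by relabelling nodes within classes, so at best the graph can be recovered up to $\cong$.

Write $\theta=(p,\mu,\phi)$ and
$$\beta_h=\alpha_h\mu^h,\qquad (M_k)_{\ell h}=\alpha_hp^{\ell\to h}\phi_k^{\ell\to h},\qquad \bar A_k=\mathbb EA_k,\qquad B_k=A_k-\bar A_k.$$
Then $\bar A_kf=M_k\langle f\rangle$. The matrices $A,\bar A,B,M$ are the corresponding sums over $k$.

**Assumption 2.2.** *For a fixed $\kappa\in(0,1/2)$ and all $\ell,h$,*
$$\alpha_h\ge\kappa,\qquad \kappa\le p^{\ell\to h}\le1-\kappa,\qquad \kappa\le\mu^h\le\kappa^{-1},\qquad \mathcal S(\phi^{\ell\to h})\le\kappa^{-1},$$
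*and the spectral radius of $M$ is at most $1-\kappa$.*

This assumption is in force throughout. The last condition is the stability of the mean-field equation. By compactness, the vector $\gamma=\sum_{j\ge0}(1-\kappa/2)^{-j}M^j\mathbf 1$ satisfies
$$1\preceq\gamma\preceq C,\qquad M\gamma\preceq(1-\kappa/2)\gamma. \tag{2}$$

We use the cluster representation (Hawkes and Oakes, 1974; Kirchner, 2016). At each time $t\ge0$, node $i$ receives a Poisson number of immigrant events with mean $\mu^{\chi(i)}$. Each event at $(i,t)$ independently has a Poisson number of children at $(j,t+k)$ with mean $(A_k)_{ij}$. An event and its descendants form a *cluster*. Allowing immigration at all $t\in\mathbb Z$ gives the stationary versions $\tilde Y$ and $\tilde X$.

An *input* is a sequence $s=(s_t)_{t\in\mathbb Z}$ in $\mathbb C^q$ with $s_t=1$ for all large $t$. Let $G_t^i(s)$ be the expected product of $s_{t'}^{\chi(j)}$ over the events $(j,t')$ of a cluster started at $(i,t)$. Then $G_t=1$ for large $t$, and
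$$G_t=s_t\exp\Big(\sum_kA_k(G_{t+k}-1)\Big). \tag{3}$$
Whenever the series converges, we set
$$\Lambda(s)=\sum_{t\in\mathbb Z}\beta\cdot\big(\langle G_t(s)\rangle-1\big).$$

**Lemma 2.3.** *Fix a graph in $E^N$. The size $n$ of any cluster satisfies $\mathbb Ee^{cn}\le C$. On inputs with $\sum_t\|s_t-1\|\le c$, the series $\Lambda$ converges absolutely and*
$$|\Lambda(s)-\Lambda(\tilde s)|\le C\sum_t\|s_t-\tilde s_t\|.$$
*If moreover $s-1$ has finite support, then $\mathbb E\prod_{t,h}(s_t^h)^{\tilde X_t^h}=\exp(N\Lambda(s))$.*

*Proof.* Lemma 2.1 and (2) give $A\gamma\preceq(1-\kappa/3)\gamma$. For suitable small constants $b,c$ we therefore have $e^c\exp(bA\gamma)\preceq1+b\gamma$. Induction over generations gives $\mathbb Ee^{cn}\le1+b\|\gamma\|$.

For a given cluster, the products associated with $s$ and $\tilde s$ differ by at most $(1+c)^n\sum\|s_{t'}-\tilde s_{t'}\|$, where the sum runs over its events. Summing over all time translates of the cluster gives $n(1+c)^n\sum_t\|s_t-\tilde s_t\|$. The factor $n(1+c)^n$ has bounded mean if $c$ is small. The last assertion is the exponential formula for the Poisson process of clusters. ∎

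### 2.4 Heuristics

A cluster explores the graph along a tree, so the law of the sums depends on $\Xi$ through counts of trees. After centring, a tree with $k$ edges contributes an amount $N^{-\Theta(k)}$. At horizon $T$, only trees with $O(\log T/\log N)$ edges should be visible. The number of trees grows exponentially in $k$, while the graph contains order $N^2$ bits. Recovery should thus require $k\asymp\log N$, that is, $\log T\asymp\log^2N$.

For the converse, view (3) as a control system that runs backwards in time, with input $s_t$, state $G_t$ and output $\langle G_t\rangle$. We show that inputs of length $O(\log N)$ excite and detect every direction of $\mathbb C^N$. Two systems with nearly equal outputs are then nearly related by a linear map. This map nearly commutes with the entrywise exponential, which forces it to be close to a permutation.

The data give access to $\Lambda$ only near $s=1$, whereas the output of one cluster is needed on the unit polydisc. Subtracting the mean field provides a domain of analyticity whose radius is a power of $N$. Extrapolation then costs only a constant power of the accuracy.

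## 3 Recovery of the graph as $N$ grows to infinity

### 3.1 Lower bound on the time horizon

A *labelled tree* is a finite ordered rooted tree whose vertices carry classes and whose edges point away from the root. Its homomorphism count in $\Xi$ is the number of class-preserving maps from its vertices to the nodes that send edges to edges. Let $\mathsf H_K(\Xi)$ list these counts for all labelled trees with at most $K$ edges.

**Proposition 3.1.** *Fix $\theta$, and let $\Xi,\Xi'\in E^N$ satisfy $\mathsf H_K(\Xi)=\mathsf H_K(\Xi')$. For $T\ge1$, the two laws of $(X_0,\dots,X_T)$ are within total variation distance $CTN^{1-cK}$.*

*Proof.* See Section C.1. ∎

Without data, one can guess the more likely value of every entry of $\Xi$. The resulting error concentrates at
$$d_0=\sum_{\ell,h}\alpha_\ell\alpha_h\min(p^{\ell\to h},1-p^{\ell\to h}).$$

**Theorem 3.2.** *For every $T\ge1$, the mutual information between the graph and the sums satisfies*
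$$I(\Xi;X_0,\dots,X_T)\le C^{\,1+\log T/\log N}\log N.$$
*There is $c>0$ such that, for $T\le N^{c\log N}$, every estimator $\hat\Xi$ based on $X_0,\dots,X_T$ and on $\theta$ satisfies*
$$\mathbb P\big(d(\hat\Xi,\Xi)\le d_0-N^{-1/4}\big)\le2N^{-1/2}.$$

*Proof.* See Section C.2. ∎

### 3.2 Upper bound on the time horizon

For the rest of Section 3, the autoregression has a fixed finite order.

**Assumption 3.3.** *For a fixed $L\ge1$ and all $\ell,h$, we have $\phi_L^{\ell\to h}\ge\kappa$ and $\phi_k^{\ell\to h}=0$ for $k>L$.*

Define
$$w=e^{-A\mathbf 1},\qquad \hat A=A_L\operatorname{diag}(w),\qquad Ox=\langle wx\rangle.$$
Note that $c\preceq w\preceq1$. Let $O_h$ be row $h$ of $O$, and set
$$U_0=\operatorname{diag}(\hat A\mathbf 1)\hat A^2,\qquad U_h=I_h\hat A\quad(1\le h\le q).$$

A family of vectors *spans at cost $\Gamma$* if every $x$ with $\|x\|\le1$ is a linear combination of its members with coefficients of total modulus at most $\Gamma$. Given a constant $C_1$, put $n_0=\lceil C_1\log N\rceil$ and $\Gamma=\exp(C_1\log^2N)$.

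A pair $(\theta,\Xi)$ is *admissible* if:

1. $\theta$ satisfies Assumptions 2.2 and 3.3, and $\Xi$ belongs to the corresponding event $E^N$;
2. $\|A_L^{-1}\|_2\le N^2$;
3. the columns $U_{j_1}\cdots U_{j_m}\mathbf 1_h$ with $0\le m\le n_0$ span at cost $\Gamma$, and so do the rows $O_hU_{j_1}\cdots U_{j_m}$.

**Proposition 3.4.** *For a suitable $C_1$, the pair $(\theta,\Xi)$ is admissible with probability $1-o(1)$, uniformly in $\theta$.*

*Proof.* See Section C.3. ∎

Fix this $C_1$. We next compare two admissible pairs with the same classes, marking the objects of the second with a prime. Their parameters may differ. The first step separates the laws of single clusters.

**Proposition 3.5.** *Let $(\theta,\Xi)$ and $(\theta',\Xi')$ be admissible, with $\Xi\not\cong\Xi'$. There is an input with $\sup_t\|s_t\|\le1$ and $s_t=1$ for $t>C\log N$ such that*
$$\|\langle G_0(s)\rangle-\langle G'_0(s)\rangle\|\ge\exp(-C\log^2N).$$

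*Proof.* See Section C.4. ∎

The second step shows that this separation survives the superposition of clusters, in a region where the generating function can be estimated.

**Proposition 3.6.** *There is a constant $C_2$ with the following property. Let $n_2=\lceil C_2\log N\rceil$, $\eta_N=\exp(-C_2\log^2N)$, and*
$$\mathcal U=\big\{s:\ \sup_t\|s_t-1\|\le N^{-2},\ \ s_t=1\text{ for }|t|>n_2\big\}.$$
*Any two admissible pairs with $\Xi\not\cong\Xi'$ satisfy $\sup_{\mathcal U}|\Lambda-\Lambda'|\ge\eta_N$.*

*Proof.* See Section C.5. ∎

**Theorem 3.7.** *There is a constant $C$ such that, for $T\ge N^{C\log N}$, some estimator $\hat\Xi$ based only on $X_0,\dots,X_T$, the class sizes, $L$ and $\kappa$ satisfies*
$$\mathbb P(\hat\Xi\cong\Xi)\longrightarrow1,$$
*uniformly over the parameters obeying Assumptions 2.2 and 3.3.*

*Proof.* See Section C.6. ∎

By Theorems 3.2 and 3.7, beating a blind guess and recovering every edge both require $\log T=\Theta(\log^2N)$.

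The randomness of the graph is essential. Suppose that the number of out-neighbours of each node in each class depends only on the class of that node. Then $X$ is itself a $q$-dimensional Poisson autoregression, and its law depends on the graph only through these numbers.

### 3.3 Comparison with individual counts

The following elementary bound shows that the quasi-polynomial time is caused by aggregation. We do not optimise its exponent.

**Proposition 3.8.** *Under Assumptions 2.2 and 3.3, $\Xi$ can be recovered from $Y_0,\dots,Y_T$ with probability $1-o(1)$ whenever $T\ge N^C$.*

*Proof.* See Section C.7. ∎

## 4 Discussion

Summing the counts and replacing their law by its mean-field limit lose very different amounts of information. The stationary mean-field intensity consists of $q$ numbers. The covariances of the sums already determine every $M_k$ up to $O(N^{-1/4})$, as shown in Step 1 of Section C.5. Their higher-order fluctuations determine the whole graph, at the price identified above.

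Several questions remain open. The constants in the exponents of Theorems 3.2 and 3.7 do not match. Our estimator searches over all admissible pairs, and we do not give an algorithm whose running time is polynomial in $T$. The upper bound uses finite memory, although the lower bound does not. Both bounds rely on the cluster representation, so neither covers inhibition.

---

# Supplementary Material

## A Analogy with Hawkes processes

Consider the linear Hawkes process on the same graph, started from an empty past, with non-negative integrable kernels. Interpret $\mathcal S(\phi)$ in Assumption 2.2 as an integral.

**Theorem A.1.** *Theorem 3.2 holds when the observation consists of the times and classes of all events in $[0,T]$.*

*Proof.* The immigrants form Poisson processes, and their genealogies have the same law as in discrete time. Given the class-labelled genealogies, the delays are independent, with densities $\phi^{\ell\to h}/\mathcal S(\phi^{\ell\to h})$ that do not involve the graph. Sections C.1 and C.2 use no other property of the dynamics. ∎

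## B Technical lemmata

We use two published results on independent random variables.

**Convex concentration** (Talagrand, 1995). If $f$ is a convex function of independent $[0,1]$-valued variables and is $a$-Lipschitz for the Euclidean norm, then $\mathbb P(|f-\operatorname{med}f|>u)\le4\exp(-cu^2/a^2)$.

**Invertibility** (Livshyts, Tikhomirov and Vershynin, 2021, Theorem 1.1). Let an $N\times N$ matrix $W$ have independent entries, with $\sum_{i,j}\mathbb EW_{ij}^2\le KN^2$ and $\sup_{i,j,x}\mathbb P(|W_{ij}-x|\le1)\le b<1$. Its smallest singular value is at most $u/\sqrt N$ with probability at most $Cu+2e^{-cN}$, where the constants depend only on $K$ and $b$.

For an orthogonal projection $P$, write $P^\perp=I-P$.

**Lemma B.1.** *Fix $P$, and let $\varsigma_r(U)$ be the $(r+1)$-th largest singular value of $P^\perp UP$, taken to be zero for $r\ge N$. Then*
$$\varsigma_{r+r'}(U+U')\le\varsigma_r(U)+\varsigma_{r'}(U'),\qquad \varsigma_{r+r'}(UU')\le\varsigma_r(U)\|U'\|_2+\|U\|_2\,\varsigma_{r'}(U').$$
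*If $\varsigma_r(U)\|U^{-1}\|_2\le1/2$, then $\varsigma_r(U^{-1})\le2\|U^{-1}\|_2^2\,\varsigma_r(U)$.*

*Proof.* The number $\varsigma_r(U)$ is the distance from $P^\perp UP$ to the matrices of rank at most $r$. This gives the first inequality. The second follows from
$$P^\perp UU'P=(P^\perp UP)(PU'P)+(P^\perp UP^\perp)(P^\perp U'P).$$

For the third, choose $\tilde U$ with $\|\tilde U-U\|_2=\varsigma_r(U)$ and $\operatorname{rank}(P^\perp\tilde UP)\le r$. Then $\|\tilde U^{-1}-U^{-1}\|_2\le2\|U^{-1}\|_2^2\varsigma_r(U)$. If $V$ is the range of $P$, both $P^\perp\tilde UP$ and $P^\perp\tilde U^{-1}P$ have rank $\dim V-\dim(V\cap\tilde UV)$. ∎

In the next two lemmata Assumption 3.3 holds. Put
$$W=\sqrt N\,B_L\operatorname{diag}(w),\qquad \bar W=\sqrt N\,B_L\operatorname{diag}(e^{-M\mathbf 1}),\qquad H=\big(I+\operatorname{diag}(W\mathbf 1)^2\big)^{-1}.$$
The entries of $\bar W$ are independent and centred. They are bounded by $C/\sqrt N$ and have variance at least $c/N$. On $E^N$, Lemma 2.1 gives
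$$\|\bar W\|_2\le C,\qquad\|W-\bar W\|_2\le CN^{-1/4}. \tag{4}$$

**Lemma B.2.** *There are constants $c_1,\delta,b>0$ such that the following hold with probability $1-o(1)$.*

*(i) Let $Q$ be an orthogonal projection of rank $k\le3N/4$ whose range has an orthonormal basis of vectors with at most $\delta N$ non-zero entries each. Then $\|Q^\perp\bar WQ\|_{HS}$ and $\|Q^\perp\bar W^\top Q\|_{HS}$ are at least $c_1\sqrt k$.*

*(ii) Every interval of length $b$ contains at most $\delta N$ of the numbers $H_{ii}$.*

*Proof.* (i) Fix $Q$ of rank $k\ge1$. The quantity $f=\|Q^\perp\bar WQ\|_{HS}$ is a convex $CN^{-1/2}$-Lipschitz function of $\Xi$, and
$$\mathbb Ef^2=\sum_{i,j}\operatorname{Var}(\bar W_{ij})\,Q^\perp_{ii}Q_{jj}\ge ck.$$
By convex concentration, its median is within $CN^{-1/2}$ of $(\mathbb Ef^2)^{1/2}$. Hence $\mathbb P(f<2c_1\sqrt k)\le4e^{-cNk}$ for some $c_1>0$.

The unit vectors with at most $\delta N$ non-zero entries can be partitioned into at most $(C/(\delta u))^{\delta N}$ cells of diameter $u$. In each product of $k$ cells that contains an orthonormal family, select one. Two families in the same product define projections within $2u\sqrt k$ in Hilbert–Schmidt norm. By (4), their values of $f$ differ by at most $Cu\sqrt k$.

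Choose $u$ with $Cu\le c_1$. Then choose $\delta$ so small that a union bound over the selected families and over $k$ tends to zero. The same argument applies to $\bar W^\top$.

(ii) The variables $(\bar W\mathbf 1)_i$ are independent. By the Berry–Esseen theorem, each is within $CN^{-1/2}$ in Kolmogorov distance of a centred Gaussian with variance in $[c,C]$. Let $g(x)=1/(1+x^2)$. For small $b$, each $g((\bar W\mathbf 1)_i)$ falls in any given interval of length $4b$ with probability at most $\delta/4$.

Apply Hoeffding's inequality to a finite grid of such intervals. With probability $1-o(1)$, every interval of length $3b$ contains at most $\delta N/2$ of these values. By (4), only $O(\sqrt N)$ entries of $(W-\bar W)\mathbf 1$ exceed $b$ in modulus. Since $g$ is $1$-Lipschitz, (ii) follows. ∎

**Lemma B.3.** *Fix a graph in $E^N$. Let $n\le N/2$ and $m\le\exp(\log^3N)$. The joint law of the blocks $(Y_{2Nj+t})_{|t|\le n}$, $1\le j\le m$, is within total variation distance $o(1)$ of that of $m$ independent copies of $(\tilde Y_t)_{|t|\le n}$.*

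*Proof.* In block $j$, keep only the clusters of immigrants born after time $2Nj-N$. The truncated blocks are independent and have the law of the similarly truncated stationary block.

A cluster born $t$ steps before a block needs at least $t/L$ events to reach it. By Lemma 2.3, truncation changes a given block with probability at most $CN\sum_{t\ge N/2}e^{-ct/L}$, in either version of the process. This is $o(1/m)$. ∎

## C Proofs

### C.1 Proof of Proposition 3.1

Order the children of each event uniformly at random. The genealogy of a cluster, with only the classes retained, is then a labelled tree. Let $P_\tau(i)$ be the probability that an event at node $i$ has genealogy $\tau$. If the root of $\tau$ has class $h$ and subtrees $\tau_1,\dots,\tau_r$, then
$$P_\tau=\frac1{r!}\,\mathbf 1_h\,e^{-A\mathbf 1}\prod_{j=1}^r(AP_{\tau_j}). \tag{5}$$

The genealogies started at a given time form a Poisson process with intensity $\nu(\tau)=N\beta\cdot\langle P_\tau\rangle$. Given the genealogies, the delays along their edges are independent with laws $\phi^{\ell\to h}/\mathcal S(\phi^{\ell\to h})$, whatever the graph. The total variation distance is therefore at most
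$$(T+1)\sum_\tau|\nu(\tau)-\nu'(\tau)|.$$

Replace $A$ by $A(z)=\bar A+zB$ in (5). This defines an entire function $\nu_z(\tau)$ with $\nu_1=\nu$. For $|z|\le N^{1/4}$, Lemma 2.1 gives $\|A(z)\|_*\le C$. By (1) and induction, $|\nu_z(\tau)|\le NC^{|\tau|}$, where $|\tau|$ is the number of vertices.

We claim that the Taylor coefficients of $\nu_z(\tau)$ at zero up to order $K$ depend on the graph only through $\mathsf H_K$. Expand the exponentials in (5). This expresses $\nu_z(\tau)$ as an absolutely convergent combination, with coefficients independent of the graph, of sums
$$\sum_f\ \prod_{uv\in\text{edges}(F)}\Big(p^{\chi(u)\to\chi(v)}+z\big(\xi^{f(u)\to f(v)}-p^{\chi(u)\to\chi(v)}\big)\Big).$$
Here $F$ is a labelled tree and $f$ ranges over class-preserving maps. Every term in the coefficient of $z^j$ involves $\xi$ on at most $j$ edges of $F$. Its sum over $f$ factorises over the components of these edges into homomorphism counts. This proves the claim.

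The Schwarz lemma now gives $|\nu(\tau)-\nu'(\tau)|\le2NC^{|\tau|}N^{-K/4}$. There are at most $(4q)^n$ labelled trees with at most $n$ vertices. By Lemma 2.3, the larger trees have total intensity at most $CNe^{-cn}$. Thus
$$\sum_\tau|\nu(\tau)-\nu'(\tau)|\le CN\big(C^nN^{-K/4}+e^{-cn}\big).$$
Take $n=\lfloor c'K\log N\rfloor$ with $c'$ small. ∎

### C.2 Proof of Theorem 3.2

Choose $K=\lceil C(1+\log T/\log N)\rceil$ so that the bound of Proposition 3.1 is at most $N^{-2}$. Let $\mathsf H$ equal $\mathsf H_K(\Xi)$ on $E^N$, and a dummy symbol elsewhere. The list has at most $(4q)^{K+1}$ integer entries, each at most $N^{K+1}$. Hence its entropy satisfies $\operatorname{Ent}(\mathsf H)\le C^K\log N$.

For each non-dummy value of $\mathsf H$, fix a representative graph in $E^N$. Given $\Xi\in E^N$, couple $X=(X_0,\dots,X_T)$ optimally with a trajectory $X'$ on its representative. Outside $E^N$, set $X'=0$.

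Then $X'$ is independent of $\Xi$ given $\mathsf H$. The indicator $\iota$ of $\{X\ne X'\}$ has mean at most $2N^{-2}$. The chain rule gives
$$I(\Xi;X)\le\operatorname{Ent}(\mathsf H)+\operatorname{Ent}(\iota)+I(\Xi;X\mid\mathsf H,X',\iota)\le C^K\log N+\log2+\mathbb P(\iota=1)N^2\log2.$$
This proves the first assertion. In particular, $I(\Xi;X)\le N$ for $T\le N^{c\log N}$ with $c$ small.

Let $\mathcal E=\{d(\hat\Xi,\Xi)\le d_0-N^{-1/4}\}$, and let $\mathbb Q$ be the product of the laws of $\Xi$ and $\hat\Xi$. Any fixed matrix differs from $\Xi$ in at least $d_0N^2$ entries on average. Hoeffding's inequality therefore yields
$$\mathbb Q(\mathcal E)\le N!\exp(-2N^{3/2})\le\exp(-N^{3/2}).$$
The data-processing inequality gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le I(\Xi;X)+\log2$, and the second assertion follows. ∎

### C.3 Proof of Proposition 3.4

Apply the invertibility theorem of Appendix B to $3NA_L/\kappa$. It gives $\|A_L^{-1}\|_2\le N^2$ with probability $1-O(N^{-1/2})$. We work on this event, on $E^N$, and on the event of Lemma B.2.

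**Claim.** *There are constants $\eta,C_3>0$ with the following property. Let $V\subsetneq\mathbb R^N$ be a subspace containing $\mathbb R^q$, let $P$ be its orthogonal projection, and put $k=\min(\dim V,N-\dim V)$. For some $j$, more than $\eta k$ singular values of $P^\perp U_jP$ exceed $N^{-C_3}$.*

Suppose instead that $\varsigma_r(U_j)\le N^{-C_3}$ for all $j$, where $r=\lfloor\eta k\rfloor$. We have
$$\hat A=\sum_{h\ge1}U_h,\qquad I_h=U_h\hat A^{-1},\qquad \operatorname{diag}(W\mathbf 1)=\sqrt N\Big(U_0\hat A^{-2}-\sum_h(M_L\langle w\rangle)_hI_h\Big).$$
Thus $\hat A$ and $H$ arise from $I$ and the $U_j$ by a bounded number of linear combinations, products and inversions. All norms and coefficients involved are at most $N^C$.

The range of $\bar A_L$ lies in $V$, so $P^\perp WP=\sqrt NP^\perp\hat AP$. For large $C_3$, Lemma B.1 gives $\varsigma_{Cr}(W)\le N^{-1}$ and $\varsigma_{Cr}(H)\le N^{-1}$, with an integer $C$ independent of $\eta$.

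Every matrix $P^\perp UP$ has rank at most $k$. Using (4) and $\|H\|_2\le1$, we obtain for fixed $\eta$ and large $N$
$$\|P^\perp\bar WP\|_{HS}^2\le C\eta k,\qquad \|HP-PH\|_{HS}^2=2\|P^\perp HP\|_{HS}^2\le C\eta k. \tag{6}$$

Let $R$ be whichever of $P,P^\perp$ has rank $k$. Cut the real line along a uniformly shifted grid of mesh $b$, and group the nodes according to the cell containing $H_{ii}$. Each group has at most $\delta N$ nodes by Lemma B.2(ii). Let $R'$ be the block-diagonal part of $R$ for these groups. Averaging over the shift,
$$\mathbb E\|R-R'\|_{HS}^2\le b^{-1}\sum_{i,j}R_{ij}^2|H_{ii}-H_{jj}|\le b^{-1}\|R\|_{HS}\|HR-RH\|_{HS}\le C\sqrt\eta\,k.$$
Fix a shift for which this bound holds.

Let $Q$ be the spectral projection of $R'$ on $[1/2,\infty)$. It is an orthogonal projection nearest to $R'$ in Hilbert–Schmidt norm. Hence
$$|\operatorname{rank}Q-k|\le\|Q-R\|_{HS}^2\le4\|R-R'\|_{HS}^2\le C\sqrt\eta\,k.$$
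For small $\eta$, the rank of $Q$ lies between $k/2$ and $3N/4$. Since $Q$ is block diagonal, Lemma B.2(i) applies to it.

If $R=P$, then (4) and (6) give $\|Q^\perp\bar WQ\|_{HS}\le C\eta^{1/4}\sqrt k$. If $R=P^\perp$, they give the same bound for $\|Q^\perp\bar W^\top Q\|_{HS}$. Either bound contradicts Lemma B.2(i) for small $\eta$. This proves the claim.

Start from $V_0=\mathbb R^q$. Obtain $V_{m+1}$ by adjoining to $V_m$ the left singular vectors provided by the claim. The dimension grows by a factor at least $1+\eta$ until it exceeds $N/2$. After that the codimension is multiplied by at most $1-\eta$ at each step. We reach $\mathbb R^N$ after $O(\log N)$ steps.

A unit vector in $V_{m+1}\cap V_m^\perp$ can be written as $U_jv-PU_jv$, where $v$ and $PU_jv$ lie in $V_m$ and have norm at most $N^C$. Each step therefore multiplies the cost of representing unit vectors by at most $N^C$. The final cost is $\exp(O(\log^2N))$, as required for the columns.

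For the rows, repeat the argument with the matrices $U_j^\top$, starting from the span of the $O_h^\top$. This span contains the range of $\operatorname{diag}(w)\bar A_L^\top$, so $P^\perp W^\top P=\sqrt NP^\perp\hat A^\top P$. Lemma B.2 is symmetric in $\bar W$ and $\bar W^\top$, and the rest is unchanged. ∎

### C.4 Proof of Proposition 3.5

**Step 1: words.** A *word* is a finite sequence $s=(s_0,\dots,s_n)$ in $\mathbb C^q$. Define
$$F_\emptyset(x)=x,\qquad F_s(x)=s_0\exp\big(\hat AF_{(s_1,\dots,s_n)}(x)\big),\qquad e(s)=F_s(0).$$
The Jacobian of $F_s$ at zero is the ordered product
$$J_s=\prod_{j=0}^n\operatorname{diag}\big(e(s_j,\dots,s_n)\big)\hat A,\qquad J_\emptyset=I.$$

Associate with a word the input that equals $s_j$ at time $jL$, zero at the other times in $[0,(n+1)L]$, and one elsewhere. By (3), this input satisfies $G_0=we(s)$, so $\langle G_0\rangle=Oe(s)$.

Call a word *bounded* if its entries have modulus at most one. For such words $\|G_0\|\le1$, and hence $\|e(s)\|\le C$.

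Put $n_1=2n_0+1$. Let $\mathbb T$ be the set of words of length at most $n_1$ whose entries have modulus exactly one. For non-empty $s\in\mathbb T$ we have $|e(s)|\succeq c$. Therefore
$$\|J_s^{-1}\|_2\le\exp(C\log^2N),\qquad s\in\mathbb T. \tag{7}$$

For a non-empty word $v$, let $\tau\cdot v$ be $v$ with its first letter multiplied by the scalar $\tau$. Then $e(\tau\cdot v)=\tau e(v)$. Writing $[\tau^k]$ for a Taylor coefficient, the chain rule gives
$$[\tau]\,e(s,\tau\cdot v)=J_se(v),\qquad[\tau]\,J_{(s,\tau\cdot v)}=J_sJ_v. \tag{8}$$
For one-letter words $a\in\mathbb C^q$ and two-letter words $(\mathbf 1,\tau\mathbf 1)$, we have
$$[a_h]\,e(a)=\mathbf 1_h,\qquad[a_h]\,J_a=U_h,\qquad[\tau^2]\,J_{(\mathbf 1,\tau\mathbf 1)}=U_0.$$

By Cauchy's formula, taking a coefficient is integration over unit circles against a complex measure of total variation one. Admissibility therefore has two consequences, valid for both systems.

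- **(a)** Every $x$ with $\|x\|\le1$ equals $\int_{\mathbb T}e\,d\pi$ for a complex measure $\pi$ of total variation at most $\Gamma$.
- **(b)** Every $x$ satisfies $\|x\|\le\Gamma\sup_{s\in\mathbb T}\|OJ_sx\|$.

**Step 2: a linear map between the systems.** Let $\epsilon$ be the supremum of $\|Oe(s)-O'e'(s)\|$ over bounded words of length at most $3n_1+1$. We write $x\approx y$ if $\|x-y\|\le\epsilon\exp(C\log^2N)$. The constant will increase only finitely many times.

It suffices to show that $\Xi\cong\Xi'$ if $\epsilon\le\exp(-C'\log^2N)$ for a sufficiently large $C'$. By (8) and Cauchy's estimate,
$$OJ_se(v)\approx O'J'_se'(v) \tag{9}$$
for $s\in\mathbb T$ and bounded $v$ of length at most $2n_1+1$.

Use (a) to write the $i$-th coordinate vector as $\int e\,d\pi_i$. Let $S$ be the matrix whose $i$-th column is $\int e'\,d\pi_i$. Its entries are bounded by $C\Gamma$. Integrating (9) gives $OJ_s\approx O'J'_sS$, and hence $O'J'_s(Se(v)-e'(v))\approx0$. By (b) for the second system,
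$$Se(v)\approx e'(v) \tag{10}$$
for all bounded $v$ of length at most $2n_1+1$.

**Step 3: this map is nearly multiplicative.** Let $\mathcal Q(x,y)=S(xy)-(Sx)(Sy)$. For bounded $v$ of length at most $2n_1$, apply (10) to the word $(\mathbf 1,\tau\cdot v)$, whose state is $\exp(\tau\hat Ae(v))$. The coefficients of $\tau$ and $\tau^2$ yield
$$S\hat Ae(v)\approx\hat A'e'(v),\qquad \mathcal Q\big(\hat Ae(v),\hat Ae(v)\big)\approx0. \tag{11}$$

Now take $v=(s,\tau\cdot u)$ with $s,u\in\mathbb T$. The coefficient of $\tau$ in the second relation gives
$$\mathcal Q\big(\hat Ae(s),\hat AJ_se(u)\big)\approx0.$$
By (a), (7) and the bound on $\hat A^{-1}$, the second argument can be replaced by any $y$ with $\|y\|\le1$. Using (a) once more gives
$$\mathcal Q(x,y)\approx0\qquad\text{whenever }\|x\|,\|y\|\le1.$$

**Step 4: rounding.** Taking $x=y$ to be a coordinate vector gives $S_{ji}^2\approx S_{ji}$. So $S\approx\Pi$ for a matrix $\Pi$ with entries in $\{0,1\}$.

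By (10), $S\mathbf 1_h\approx\mathbf 1_h$. Hence $\Pi\mathbf 1_h=\mathbf 1_h$ for all $h$, and each row of $\Pi$ contains exactly one $1$. By (10) and (a) for the second system, every coordinate vector is within distance $1/3$ of the range of $\Pi$. No two rows of $\Pi$ can then be equal, so $\Pi$ is a class-preserving permutation matrix.

Finally, (10), (11) and (a) give $\Pi\hat A\approx\hat A'\Pi$. The entries of $\hat A$ and $\hat A'$ vanish off the edges and are at least $c/N$ on them. Thus $\Xi\cong\Xi'$. ∎

### C.5 Proof of Proposition 3.6

**Step 1: reduction to close mean-field parts.** Put $x_t=N^{-1/2}(\tilde X_t-\mathbb E\tilde X_t)$. By Lemma 2.3, the covariances of $x$ are the second derivatives of $\Lambda$ at $s=1$, plus the first derivatives on the diagonal. They are bounded by Cauchy's estimate. The dynamics give
$$x_t=\sum_{k=1}^LM_k^\top x_{t-k}+r_t+\zeta_t,\qquad r_t^h=N^{-1/2}\sum_{k=1}^L(B_k\mathbf 1_h)\cdot(\tilde Y_{t-k}-\mathbb E\tilde Y_{t-k}).$$
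Here $\zeta_t$ is orthogonal to the past, and its covariance is diagonal with entries at least $\kappa^2$.

All covariances of a Poisson cluster process are non-negative. Hence
$$\operatorname{Var}(r_t^h)\le C\max_k\|B_k\mathbf 1_h\|^2\operatorname{Var}\Big(\sum_\ell x_t^\ell\Big)\le CN^{-1/2}.$$

The covariance matrix of $(x_{t-1},\dots,x_{t-L})$ has bounded entries. Its determinant is a product of determinants of prediction-error covariances, so it is at least $\kappa^{2qL}$. Its inverse is therefore bounded. It follows that the coefficients of the linear regression of $x_t$ on these variables equal $M_k^\top+O(N^{-1/4})$.

If some covariance at lag at most $L$ differs between the two systems by more than $N^{-1/4}$, Cauchy's estimate gives $\sup_{\mathcal U}|\Lambda-\Lambda'|\ge N^{-5}$, and we are done. Otherwise $M'_k=M_k+O(N^{-1/4})$.

We now centre both systems at the mean field of the first. That is, we redefine $B'_k=A'_k-\bar A_k$. By Lemma 2.1,
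$$\|B_k\|_*,\ \|B'_k\|_*\le CN^{-1/4}.$$

**Step 2: removing the mean field.** For an input $\sigma$, define
$$g_t=\sigma_t\exp\Big(\sum_kB_k(g_{t+k}-1)\Big),\qquad y_t(\sigma)=\langle g_t\rangle,$$
with $g_t=1$ for large $t$. Define $y'_t$ in the same way from $B'$. The formula
$$s_t=\sigma_t\exp\Big(-\sum_kM_k\big(y_{t+k}(\sigma)-1\big)\Big) \tag{12}$$
can be solved backwards in time, so it defines a bijection between inputs. Under it, $G_t(s)=g_t(\sigma)$ by (3).

Let $R_0=N^{1/16}$ and $\varrho=N^{-1/(16L)}$. For inputs $\sigma,\tilde\sigma$ bounded by $R_0$, we claim that
$$\big\|y_t(\sigma)-y_t(\tilde\sigma)-(\sigma_t-\tilde\sigma_t)\big\|\le N^{-1/9}a_t,\qquad a_t:=\sum_{j\ge0}\varrho^j\|\sigma_{t+j}-\tilde\sigma_{t+j}\|. \tag{13}$$

Indeed, backward induction and (1) show that $\|g_t\|_*\le2R_0$, and that the exponent defining $g_t$ has $*$-norm at most $CN^{-3/16}$. Consequently
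$$\|g_t-\tilde g_t-(\sigma_t-\tilde\sigma_t)\|_*\le CN^{-3/16}\Big(\|\sigma_t-\tilde\sigma_t\|+\sum_{k=1}^L\|g_{t+k}-\tilde g_{t+k}\|_*\Big).$$
Assume inductively that $\|g_{t+k}-\tilde g_{t+k}\|_*\le2a_{t+k}$ for $k\ge1$. Since $a_{t+k}\le N^{1/16}a_t$ for $k\le L$, the right side is at most $CN^{-1/8}a_t$. This closes the induction and proves (13).

The same estimate holds for $y'$. It involves only times at least $t$. Note also that $y_t(1)=y'_t(1)=1$.

**Step 3: comparing the systems at the same input.** Given $\sigma$, define $s$ by (12). Let $\sigma'$ be the input that corresponds to this $s$ in the second system, and put
$$\delta_t=\langle G'_t(s)-G_t(s)\rangle=y'_t(\sigma')-y_t(\sigma).$$
Then
$$\sigma'_t=\sigma_t\exp\Big(\sum_kM_k\delta_{t+k}\Big),\qquad \delta_t=\big[y'_t(\sigma')-y'_t(\sigma)\big]+\big[y'_t(\sigma)-y_t(\sigma)\big]. \tag{14}$$

Let $D_t=\sup_{t'\ge t}\max(\|\delta_{t'}\|,\|\sigma'_{t'}-\sigma_{t'}\|)$. Suppose that $\sigma$ is bounded by some $R\in[1,N^{1/32}]$ and that $D_{t+1}\le2$. Then $\sigma'$ is bounded by $R_0$ from time $t$ on, and (13) and (14) give
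$$D_t\le CR\,D_{t+1}+\|y'_t(\sigma)-y_t(\sigma)\|. \tag{15}$$

Define
$$\epsilon=\sup\big\{\|y'_0(\sigma)-y_0(\sigma)\|:\ \sup_t\|\sigma_t\|\le1\big\}.$$
By (13), $\epsilon\le N^{-1/10}$.

For a lower bound, take the input $s$ of Proposition 3.5. It satisfies $\|G_t\|,\|G'_t\|\le1$. Since the $M_k$ are non-negative, both $\sigma$ and $\sigma'$ are bounded by one, and $D_t\le2$. Iterating (15) with $R=1$ over $O(\log N)$ steps gives $\|\delta_0\|\le N^C\epsilon$. Therefore
$$\exp(-C\log^2N)\le\epsilon\le N^{-1/10}. \tag{16}$$

**Step 4: continuation to a large polydisc.** Let $n$ be the least integer with $\varrho^n\le\epsilon$. By (16), there is a constant $C_4$ such that
$$n+L+1\le C_4\frac{\log(1/\epsilon)}{\log N}\le C\log N.$$
Set $a=\min(1/32,1/(8C_4))$ and $R=N^a$. Let $\mathcal D$ be the polydisc of inputs that are bounded by $R$ and equal to one outside $[-L,n]$.

On the corresponding polydiscs of radii $1$ and $R_0$, the function $y'_t-y_t$ is bounded by $\epsilon$ and by $1$, respectively. The latter bound comes from (13). Since $R\le\sqrt{R_0}$, Hadamard's three-circles theorem, applied to a common dilation of the coordinates in $[-L,n]$, gives
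$$\|y'_t-y_t\|\le\epsilon^{1/2}\quad\text{on }\mathcal D.$$

Iterate (15) from $D_{n+1}=0$. For $\sigma\in\mathcal D$ we get
$$D_{-L}\le(CR)^{n+L+1}\epsilon^{1/2}\le R^{2(n+L+1)}\epsilon^{1/2}\le\epsilon^{1/4}. \tag{17}$$
In particular, the condition $D_{t+1}\le2$ holds throughout the iteration.

Now let $t<-L$, so that $\sigma_t=1$. By (13), $\|y_t(\sigma)-1\|$ and $\|y'_t(\sigma)-1\|$ are at most $\varrho^{-L-t}/2$. Taking a geometric mean with the previous bound,
$$\|y'_t(\sigma)-y_t(\sigma)\|\le\epsilon^{1/4}\varrho^{(-L-t)/2}.$$

Choose a constant $\omega<1$ with $\omega^{-L}(1-\kappa/2)\le1-\kappa/4$. Put $b_t=\epsilon^{1/4}\omega^{(-L-t)_+}$ and $K=10/\kappa$. We claim that, for all $t$,
$$|\delta_t|\preceq Kb_t\gamma,\qquad|\sigma'_t-\sigma_t|\preceq Kb_t\gamma. \tag{18}$$

For $t\ge-L$ this follows from (17). Let $t<-L$ and assume it at later times. By (2) and $b_{t+k}\le\omega^{-k}b_t$,
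$$\Big|\sum_kM_k\delta_{t+k}\Big|\preceq(1-\kappa/4)Kb_t\gamma.$$
The right side is $o(1)$, so (14) gives $|\sigma'_t-1|\preceq(1-\kappa/5)Kb_t\gamma$. Using (13), (14) and $\varrho^{1/2}\le\omega$,
$$|\delta_t|\preceq(1-\kappa/5)Kb_t\gamma+CN^{-1/9}b_t+b_t\preceq Kb_t\gamma.$$
This proves (18).

It follows that the series
$$\Delta(\sigma)=\sum_t\Big[\beta'\cdot\big(\langle G'_t(s)\rangle-1\big)-\beta\cdot\big(\langle G_t(s)\rangle-1\big)\Big]=\sum_t\big[\beta'\cdot\delta_t+(\beta'-\beta)\cdot(y_t(\sigma)-1)\big]$$
converges uniformly on $\mathcal D$. Its terms are entire, so $\Delta$ is holomorphic in the interior of $\mathcal D$. Moreover $|\Delta|\le CR\log N\le N$. Near $\sigma=1$, it equals $\Lambda'(s)-\Lambda(s)$.

**Step 5: isolating one cluster.** Let $\Delta_*$ be the maximum of $|\Delta|$ over the inputs of $\mathcal D$ that are bounded by one. We show that $\Delta_*\ge c\epsilon$.

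Set $\sigma_{-L}=\dots=\sigma_{-1}=0$. Then $G_t=G'_t=0$ at these times. Since the memory is $L$, the terms of $\Delta$ with $t<0$ do not depend on $\sigma_0$. Neither do the terms with $t>0$. The $h$-th coordinates of $\langle G_0\rangle$ and $\langle G'_0\rangle$ are proportional to $\sigma_0^h$. Comparing $\sigma_0=\mathbf 1_h$ with $\sigma_0=0$ therefore gives
$$\big|\beta'_h\langle G'_0(s)\rangle_h-\beta_h\langle G_0(s)\rangle_h\big|\le2\Delta_*$$
for all $\sigma_0,\dots,\sigma_n$ bounded by one.

Taking all of them equal to one shows that $\|\beta'-\beta\|\le2\Delta_*$. Hence $\|\delta_0\|\le C\Delta_*$ for all such inputs. By translation, $\|\delta_t\|\le C\Delta_*$ for every $t\ge0$. Equations (13) and (14) then give
$$\|y'_0(\sigma)-y_0(\sigma)\|\le C\Delta_*.$$

By (13) and the choice of $n$, replacing $\sigma_t$ by one for $t>n$ changes $y'_0-y_0$ by at most $\epsilon/2$, for any input bounded by one. Thus $\epsilon/2\le C\Delta_*$.

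**Step 6: returning to a neighbourhood of $1$.** Let $\sigma^*$ attain $\Delta_*$. The function $f(z)=\Delta(1+z(\sigma^*-1))$ is holomorphic and bounded by $N$ for $|z|\le R/3$.

Apply the three-circles theorem with radii $N^{-3}$, $1$ and $R/3$. The weight of the inner circle is $\log(R/3)/\log(N^3R/3)\ge a/4$. By (16),
$$\max_{|z|=N^{-3}}|f(z)|\ge(c\epsilon/N)^{4/a}\ge\exp(-C\log^2N).$$

At a maximiser, (12) and (13) give $s_t=1$ for $t>n$ and
$$\|s_t-1\|\le CN^{-3}\varrho^{(-2L-t)_+}.$$
So Lemma 2.3 applies, and $|\Lambda'(s)-\Lambda(s)|\ge\exp(-C\log^2N)$.

Replacing $s_t$ by one for $t<-n_2$ changes $\Lambda$ and $\Lambda'$ by at most $C\varrho^{n_2-2L}\le\exp(-cC_2\log^2N)$. For large $C_2$, the resulting input belongs to $\mathcal U$ and satisfies the required inequality. ∎

### C.6 Proof of Theorem 3.7

Let $m=\lceil\eta_N^{-3}\rceil$ and define the empirical generating function
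$$\hat F(s)=\frac1m\sum_{j=1}^m\ \prod_{|t|\le n_2}\ \prod_{h\le q}(s_t^h)^{X^h_{2Nj+t}}.$$
It uses observations up to time $2Nm+n_2\le N^{C\log N}$.

Let $\hat\Xi$ be the first graph, in a fixed enumeration, that belongs to an admissible pair $(\theta',\Xi')$ with
$$\sup_{\mathcal U}\big|\hat F-e^{N\Lambda'}\big|<\eta_N/2. \tag{19}$$
If there is no such graph, choose $\hat\Xi$ arbitrarily.

By Proposition 3.4, we may condition on the true pair being admissible. By Lemma B.3, we may treat the $m$ blocks as independent and stationary. Then $\hat F$ has mean $F=e^{N\Lambda}$.

On the torus $|s_t^h-1|=2N^{-2}$, each summand has second moment at most $2$, by Lemma 2.3. Write $\hat F-F=\sum_{\mathbf k}c_{\mathbf k}(s-1)^{\mathbf k}$, a series in $q(2n_2+1)$ variables. Parseval's identity gives
$$\mathbb E\sum_{\mathbf k}|c_{\mathbf k}|^2(2N^{-2})^{2|\mathbf k|}\le2/m.$$
The Cauchy–Schwarz inequality then yields
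$$\mathbb E\sup_{\mathcal U}|\hat F-F|^2\le\frac2m\Big(\frac43\Big)^{q(2n_2+1)}=o(\eta_N^2).$$
Hence the true pair satisfies (19) with probability $1-o(1)$.

On $\mathcal U$, Lemma 2.3 gives $N\Lambda=o(1)$ and $N\Lambda'=o(1)$. Therefore $|e^{N\Lambda}-e^{N\Lambda'}|\ge|\Lambda-\Lambda'|$. By Proposition 3.6, any two admissible pairs satisfying (19) have isomorphic graphs. Thus $\hat\Xi\cong\Xi$ with probability $1-o(1)$. ∎

### C.7 Proof of Proposition 3.8

Fix a graph in $E^N$. The linear regression of $\tilde Y_t$ on $\mathbf Y=(\tilde Y_{t-L},\dots,\tilde Y_{t-1})$ has coefficients exactly $A_k^\top$.

Let $\mathbf U$ be the block triangular matrix with blocks $I$ on the diagonal and $-A_k^\top$ on the $k$-th subdiagonal. Then $\mathbf U\mathbf Y$ is a vector of innovations plus a function of the earlier past. Its covariance is therefore at least $\kappa I$. Since $\|\mathbf U\|_2\le C$, the covariance of $\mathbf Y$ is at least $cI$.

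Lemma 2.3, applied with one coordinate of the input equal to $1+1/N$, gives $\mathbb E(\tilde Y_t^i)^4\le CN^4$. By Lemma B.3 and Chebyshev's inequality, polynomially many blocks estimate all means and covariances at lags up to $L$ to any prescribed inverse-polynomial accuracy, with probability $1-o(1)$.

The plug-in regression then estimates every entry of $A_L$ within $\kappa/(3N)$. Thresholding at $\kappa/(2N)$ recovers $\Xi$. ∎
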